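\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}

\title{Sharp Thresholds for Learning the Link Function in Sparse Binary Response Regressions with Multivariate Normal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When predictors are multivariate normal, least-square screening of a binary response works without knowledge of the link function. The size of the effects and the fitted probabilities, however, depend on the link. In this work, we determine how many observations are needed to learn the link when $k=p^{\theta}$ of $p$ predictors are active. If two response curves first differ in their $m$th Hermite coefficient, $m\ge2$, they can be discriminated above, and not below, the sample size $c^*k\log p$, where $c^*$ is explicit. The constant is the same for every correlation matrix with largest eigenvalue $p^{o(1)}$, known or unknown, provided that the effects do not cancel. We also obtain the exact exponent of the estimation rate and a sharp threshold for estimating the proportionality constant of least squares. For moderately sparse models, a test built on least-square screening is optimal among all tests, and it succeeds at sample sizes where no method has the sure screening property. The lower bounds rest on a general leave-one-out inequality for the Fisher information of an integrated likelihood.
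\end{abstract}

\end{frontmatter}

\section{Introduction}

When predictors far outnumber individuals, a binary response regression is usually built in two steps. The predictors are screened (Fan and Lv, 2008; Fan and Song, 2010), and a logit or probit model is fitted to the survivors. For normal predictors the link function matters little in the first step, because a wrong link changes the population slopes only by a common factor (Brillinger, 1982; Li and Duan, 1989). Chang (2014) computes this factor for links that are scale mixtures of normals and proposes the least-square screening (LeSS). He also points out that coefficient estimates remain in doubt as long as the link is unknown. This leaves a basic question: can the data that we screen also tell us the link?

With one predictor, the question goes back to Chambers and Cox (1967). In high dimensions, Eftekhari, Banerjee and Ritov (2021) expand the link in Hermite polynomials around a consistent sparse estimate of the coefficients, which requires $n\gg k\log p$. Sawaya, Uematsu and Imaizumi (2024) estimate the link by deconvolution when $n$ is proportional to $p$. Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) estimate the signal strength by moments when the link is given. Sharp constants on the scale $k\log p$ are known for two other problems. One is detecting a signal against pure noise (Donoho and Jin, 2004; Ingster, Tsybakov and Verzelen, 2010). The other is recovering the coefficients under a known link with independent predictors (Scarlett and Cevher, 2017; Reeves, Xu and Zadik, 2019; Luneau, Barbier and Macris, 2020; Takeuchi, 2024). To our knowledge, no sharp threshold is available for the link of a sparse model.

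We find this threshold. The Hermite coefficients of the link, suitably normalized, become estimable one after another as $n/(k\log p)$ grows, and LeSS reaches each of them at the earliest possible moment. This continues until the information in the sample equals the entropy of the set of active predictors. At that point all remaining coefficients become estimable at once. The main difficulty is the lower bound. Both hypotheses may contain an easily detected signal, so the usual comparison with pure noise gives nothing. Instead, we bound the Fisher information along a path of links by the information in a single held-out observation.

Section 2 introduces the model and states the threshold. Section 3 describes the procedure that attains it and gives the rates. Section 4 treats scale mixture links, and Section 5 concludes. All proofs are in the appendices.

\section{Link Functions under Model Misspecification}

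\subsection{Working Models}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the true model
\[
Y|X\sim Ber\{H(\gamma_0+X^T\gamma)\},\qquad X\sim MVN(0,\Sigma),
\]
where $\Sigma$ is a positive definite $p\times p$ matrix with unit diagonal. Put $s=(\gamma^T\Sigma\gamma)^{1/2}$, $u=\gamma/s$ and $f(z)=H(\gamma_0+sz)$. Then $Z=X^Tu$ is standard normal and $P(Y=1|X)=f(Z)$. We call any continuous, nondecreasing, nonconstant $f:\RR\to(0,1)$ a {\em response curve}. The logit, probit, Student-$t$ and complementary log-log links all give such curves.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $h_j$ be the orthonormal Hermite polynomials, and put $a_j=a_j(f)=E\{f(Z)h_j(Z)\}$. Note that $a_1>0$. Write $f(y|z)=f(z)^y\{1-f(z)\}^{1-y}$ and $\bar f(y)=a_0^y(1-a_0)^{1-y}$. The correlation and the mutual information between $Y$ and $Z$ are
\[
\rho=\frac{a_1}{\sqrt{a_0(1-a_0)}},\qquad I(f)=E\log\frac{f(Y|Z)}{\bar f(Y)}.
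\]
A distribution with mean $\mu$ has Kullback--Leibler divergence at least $\mu^2/2$ from $N(0,1)$. Applying this to $Z$ given $Y$ shows that $I(f)\ge\rho^2/2$.

Mehler's formula says that standard normal variables $Z,Z'$, jointly normal with correlation $\omega$, satisfy
\begin{equation}\label{eq:mehler}
E\{F(Z)G(Z')\}=\sum_{j\ge0}a_j(F)a_j(G)\omega^j
\end{equation}
for square integrable $F$ and $G$. Suppose that a working model uses the linear score $X^Tw$. Let $\xi$ be the standardized score and $\omega(w)=Corr(X^Tw,Z)$, with $\omega(0)=0$. Then
\begin{equation}\label{eq:working}
E\{Yh_j(\xi)\}=a_j\,\omega(w)^j .
\end{equation}
The case $j=1$ is the proportionality $Cov(X,Y)=c_1\Sigma\gamma$ in Theorem 1 of Chang (2014), with $c_1=a_1/s$. The other cases show that the {\em shape coefficients}
\[
\kappa_j=a_j/a_1^j,\qquad j\ge2,
\]
are the same in every working model with $\omega(w)\ne0$, however many active predictors it omits. Thus even a very poor working model carries information about the link.

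\subsection{Discriminating Two Links}

Hereafter $p\to\infty$ and
\[
k=p^{\theta+o(1)},\qquad n/(k\log p)\to c,\qquad 1\le\lambda_p=p^{o(1)},
\]
where $0<\theta<1$ and $0<c<\infty$. The nuisance parameter $(u,\Sigma)$ ranges over the set $\Theta$ defined by
\begin{equation}\label{eq:Theta}
\lambda_{\max}(\Sigma)\le\lambda_p,\qquad \|u\|_0\le k,\qquad u^T\Sigma u=1,\qquad \|u\|^2\le1+1/\log p .
\end{equation}
The first condition includes the AR1 structure. The last condition says that the effects do not cancel on the whole: the variance of $X^T\gamma$ is at least about $\sum_j\gamma_j^2$. It is automatic when $\sigma_{ij}\gamma_i\gamma_j\ge0$ for all $i,j$, and in particular when $\Sigma$ is the identity. For every $\Sigma$ in (\ref{eq:Theta}), it also holds with probability tending to one when given magnitudes receive random positions and signs, since then $E\{(\gamma^T\Sigma\gamma-\|\gamma\|^2)^2\}\le2\lambda_p\|\gamma\|^4/(p-1)$.

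Two curves are {\em distinguishable} if some test, which does not use $\Sigma$, has both error probabilities tending to zero uniformly over $\Theta$. They are {\em indistinguishable} if, for every sequence $\Sigma$ with $\lambda_{\max}(\Sigma)\le\lambda_p$ and all tests, which may use $\Sigma$, the sum of the two error probabilities, each maximized over $u$, is at least $1-o(1)$. We say that $f_0$ and $f_1$ {\em first differ at order $m$} if $m$ is the least $j$ with $a_j(f_0)\ne a_j(f_1)$. The coefficients $a_0$ and $a_1$ can be adjusted through the intercept and the scale, so the comparison of links concerns $m\ge2$.

For $r\ge0$ define
\begin{equation}\label{eq:psi}
\psi(r)=\max_{0\le\tau\le1}\left\{\tau(1-\theta)-\frac{\tau(1+\tau)r}{2}\right\}.
\end{equation}
This function equals $1-\theta-r$ up to $r=2(1-\theta)/3$, then $(1-\theta-r/2)^2/(2r)$ up to $r=2(1-\theta)$, and zero afterwards. The least $r\ge0$ with $\psi(r)\le\theta/m$ is
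\[
r_m(\theta)=\begin{cases}
2\left(\sqrt{1-\theta+\theta/m}-\sqrt{\theta/m}\right)^2 & \mbox{if }\theta\le m/(m+3),\\[2pt]
\max\{1-\theta-\theta/m,\,0\} & \mbox{if }\theta\ge m/(m+3).
\end{cases}
\]

Our main conclusion is the following theorem. Its lower bound comes from Lemmas \ref{lm:fisher} and \ref{lm:overlap}, and its upper bound from the procedure in Section 3.

\begin{thm}\label{th:main}
Let the response curves $f_0$ and $f_1$ first differ at order $m\ge2$, and let $\rho$ be their common correlation. Put
\[
c^*=\min\left\{\frac{r_m(\theta)}{\rho^2},\ \frac{1-\theta}{\max\{I(f_0),I(f_1)\}}\right\}.
\]
The curves are distinguishable if $c>c^*$ and indistinguishable if $c<c^*$.
\end{thm}

Formally, $r_1$ is the Ingster--Donoho--Jin boundary for detecting sparse normal means. As $m\to\infty$, $r_m$ increases to $2(1-\theta)$, the level at which marginal screening begins to retain most of $k$ equally strong independent predictors. The boundaries for the link fill the range between detection and screening.

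The first lemma has nothing to do with regression. Think of $U$ as a nuisance parameter drawn from a prior and of $S_i$ as the score for a parameter of interest. Then $J_n$ below is the Fisher information of the integrated likelihood. The quantity $\tilde J_N$ is the information in one observation when the other $N-1$ serve only to learn $U$.

\begin{lm}\label{lm:fisher}
Let $W_1,W_2,\dots$ be i.i.d.\ given $U$, and let $S_i=S(U,W_i)$ be square integrable with $E(S_i|U)=0$. Define
\[
J_n=E\Big[\Big\{\sum_{i=1}^nE(S_i|W_1,\dots,W_n)\Big\}^2\Big],\qquad
\tilde J_n=E\big[\{E(S_1|W_1,\dots,W_n)\}^2\big].
\]
Then $J_n\le 2N^2\tilde J_N/(N-n)$ for all $N>n\ge1$.
\end{lm}

The second lemma measures how little the data reveal about $u$.

\begin{lm}\label{lm:overlap}
For every sequence $\Sigma$ with $\lambda_{\max}(\Sigma)\le\lambda_p$ there are priors $\Pi$ on the vectors $u$ satisfying (\ref{eq:Theta}) with the following property. Let $f$ range over a closed line segment of response curves with common $a_0,a_1$ and with $cI(f)<1-\theta$. Let $0<x<\min\{\psi(c\rho^2),\theta\}$. Draw $u$ from $\Pi$, draw $(c+o(1))k\log p$ observations, and draw $u'$ from the posterior. Then $R=u^T\Sigma u'$ satisfies, uniformly in $f$ and for all large $p$,
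\[
P(|R|>p^{-x})\le2\exp(-\log^2p).
\]
\end{lm}

\section{Variable Screenings}

Set aside $\lceil n/\log p\rceil$ observations. From the remaining $n_1$ observations we form two kinds of candidate scores.

The {\em LeSS candidates} are based on the vector of screening statistics
\[
T=\frac{\sum_i(Y_i-\bar Y)X_i}{\{\sum_i(Y_i-\bar Y)^2\}^{1/2}} .
\]
They are $w=\mathcal S_t(T)$ for $t=1,\dots,\lceil2\sqrt{\log p}\,\rceil$, where $\mathcal S_t(x)=\mathrm{sign}(x)(|x|-t)_+$ acts on each coordinate.

The {\em maximum likelihood candidate} is a best subset fit. Enumerate as $g_1,g_2,\dots$ the continuous piecewise linear functions $\RR\to(0,1)$ that have finitely many rational knots, rational values at the knots, and constant tails. Let $\mathcal N$ be a Euclidean net of mesh $1/(\sqrt{\lambda_p}\log p)$ for $\{w:\|w\|_0\le k,\|w\|\le2\}$, chosen so that
\begin{equation}\label{eq:net}
|\mathcal N|\le\binom pk(1+4\sqrt{\lambda_p}\log p)^k=\exp\{(1-\theta+o(1))k\log p\}.
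\end{equation}
The candidate is the $w$ in a pair $(w,g)$ that maximizes $\sum_i\log g(Y_i|X_i^Tw)$ over $w\in\mathcal N$ and $g\in\{g_j:j\le\log p\}$.

For each nonzero candidate, let $\hat s^2$ be the mean of $(X_i^Tw)^2$ and $\hat b_j$ the mean of $Y_ih_j(X_i^Tw/\hat s)$ over the held-out observations. Keep the candidate with the largest $|\hat b_1|$ and put
\[
\hat\kappa_m=\hat b_m/\hat b_1^{\,m}.
\]
This estimator uses neither the link nor $\Sigma$. Its rate is governed by the exponent $\psi_f$, defined as $0$ if $cI(f)>1-\theta$ and as $\psi(c\rho^2)$ otherwise.

\begin{thm}\label{th:rate}
Let $f$ be a response curve, $m\ge2$, and $\nu=(\theta-m\psi_f)/2>0$. Fix $\eta>0$.
\begin{enumerate}
\item[(a)] $P(|\hat\kappa_m-\kappa_m|>p^{-\nu+\eta})\to0$ uniformly over $\Theta$.
\item[(b)] Suppose that $cI(f)<1-\theta$ and that the response curve $g$ first differs from $f$ at order $m$. Then $f$ and $f+p^{-\nu-\eta}(g-f)$ are indistinguishable. Hence no estimator of $\kappa_m$ has error $o_P(p^{-\nu-\eta})$, uniformly in $u$, under both curves.
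\end{enumerate}
\end{thm}

Thus the effective sample size for $\kappa_m$ is $np^{-m\psi_f+o(1)}$. Its exponent varies continuously with $c$ until $c=(1-\theta)/I(f)$, beyond which the rate is parametric up to $p^{o(1)}$. Part (a) rests on the next lemma. The choice of threshold in its first part parallels the ideal threshold of Donoho and Jin (2009) for classification.

\begin{lm}\label{lm:cand}
The following events have probability tending to one, uniformly over $\Theta$.
\begin{enumerate}
\item[(a)] If $\psi(c\rho^2)<\theta/2$ and $\eta>0$, some LeSS candidate has $\omega(w)^2\ge p^{-\psi(c\rho^2)-\eta}$.
\item[(b)] If $cI(f)>1-\theta$, the maximum likelihood candidate has $|\omega(w)|\ge\omega_0$, where $\omega_0>0$ depends only on $f$, $c$ and $\theta$.
\end{enumerate}
\end{lm}

Below the information threshold, the exponent in (a) is the best possible, and screening in the usual sense fails.

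\begin{thm}\label{th:screen}
Let $cI(f)<1-\theta$ and $0<x<\min\{\psi(c\rho^2),\theta\}$. Suppose that $f$ and $\Sigma$ are known. For every estimator $\hat w$ and all large $p$, some $u$ satisfying (\ref{eq:Theta}) has $E\{\omega(\hat w)^2\}\le2p^{-x}$. For every rule that selects at most $n$ predictors, the expected fraction of active predictors selected tends to zero along some sequence of such $u$.
\end{thm}

This gives a size to the ``nothing'' in the all-or-nothing phenomenon of Reeves, Xu and Zadik (2019). Together with Theorem \ref{th:rate}, it shows that for $r_m(\theta)/\rho^2<c<(1-\theta)/I(f)$ the coefficient $\kappa_m$ can be estimated consistently, although every screening method may miss almost all active predictors.

\section{Scale Mixture Links}

\subsection{Probit Against Other Links}

Consider the class studied by Chang (2014), $H(t)=\int_{\RR^+}\Phi(t/\sigma)\,dq(\sigma)$, where $q$ is a probability measure. The link is probit exactly when $q$ is degenerate.

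\begin{cor}\label{cor:probit}
Let $f_1(z)=H(sz)$, where $H$ is any scale mixture other than probit, for example the logit link. Let $f_0(z)=\Phi(s_0z)$ have the same correlation $\rho$. Then the curves first differ at order $3$. For $1/3\le\theta<3/4$ the threshold is
\[
c^*=r_3(\theta)/\rho^2,
\]
whatever the mixing distribution, and it is attained by the LeSS candidates alone.
\end{cor}

For instance, when $1/2\le\theta<3/4$, telling logit from probit takes $(1-4\theta/3)\rho^{-2}k\log p$ observations. The optimal test costs $O(np\sqrt{\log p})$ operations and fits no likelihood. Table \ref{tb:r} evaluates the boundaries. Its last row is the lower bound for $\rho^2(1-\theta)/I(f)$, valid for all scale mixtures with zero intercept, that is obtained in the proof of the corollary.

\begin{table}[ht]
\caption{Boundaries for $n$, in units of $\rho^{-2}k\log p$}\label{tb:r}
\begin{center}
\begin{tabular}{l|ccccccc}
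\hline\hline
$\theta$ & 0.1&0.2&0.3&0.4&0.5&0.6&0.7\\ \hline
$r_2(\theta)$ &1.128&0.800&0.572&0.400&0.250&0.100&0\\
$r_3(\theta)$ &1.228&0.905&0.669&0.483&0.333&0.200&0.067\\
$2(1-\theta)/(\pi\log2)$ &0.827&0.735&0.643&0.551&0.459&0.367&0.276\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\subsection{The Proportionality Constant}

To convert least-square slopes into regression coefficients one needs $c_1=a_1/s$. It is identifiable once the scale of the link is fixed. For a constant $K_0$, let $\mathcal M$ be the set of triples $(q,\gamma_0,s)$ with $\int\sigma^2dq=1$, $\int\sigma^4dq<K_0$, $|\gamma_0|<K_0$ and $s>1/K_0$.

\begin{thm}\label{th:const}
\begin{enumerate}
\item[(a)] Take a triple in $\mathcal M$ such that $q$ has a density and $cI(f)<1-\theta$. There is another triple in $\mathcal M$, with different values of $s$ and $c_1$, whose curve is indistinguishable from $f$.
\item[(b)] Let $\theta>1/2$ and let $\Sigma$ be known. There are estimators of $s$ and $c_1$ that are consistent, uniformly in $u$, at every triple in $\mathcal M$ with $cI(f)>1-\theta$.
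\end{enumerate}
\end{thm}

With a known logit link, zero intercept and known $\Sigma$, the signal strength can be estimated from $n\gg\sqrt p$ observations (Kong and Valiant, 2018). For $\theta>1/2$, not knowing the link therefore raises the required sample size by a power of $p$, to $k\log(p/k)/I(f)$.

\section{Concluding Remarks}

Least-square screening was designed to avoid the choice of a link. We have shown that it is also an optimal tool for making that choice, up to the sample size at which best subset likelihood begins to find the active predictors. Below that size only finitely many shape coefficients can be learned, and they do not in general determine the scale of the regression coefficients.

The results have some limits. Condition (\ref{eq:Theta}) excludes compound symmetry and effects that cancel on the whole, the two features behind the failure of marginal screening in Chang (2014). The maximum likelihood candidate needs an exhaustive search, and we do not know whether a fast method can replace it when the second term of $c^*$ is the smaller one. We have not treated $c=c^*$. When $\theta\ge m/(m+1)$ we have $c^*=0$, so Theorem \ref{th:main} says only that every $c>0$ suffices.

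\section*{Appendix A}

Throughout, $C$ denotes positive constants that do not depend on $p$, $u$ or $\Sigma$. We use four standard Gaussian facts; see Bakry, Gentil and Ledoux (2014) for the first three.
\begin{enumerate}
\item[(G1)] Poincar\'e inequality: $Var\{F(X)\}\le\lambda_{\max}(\Sigma)E\|\nabla F(X)\|^2$.
\item[(G2)] Hypercontractivity: a quadratic polynomial $F$ in normal variables satisfies $EF^{2l}\le C_l(EF^2)^l$.
\item[(G3)] Entropy decay: if $F\ge0$, $EF(Z)=1$ and $F_\alpha(x)=EF(\sqrt\alpha x+\sqrt{1-\alpha}Z)$, then $E\{F_\alpha(Z)\log F_\alpha(Z)\}\le\alpha E\{F(Z)\log F(Z)\}$.
\item[(G4)] Slepian's inequality: for bounded monotone $F$, $E\{F(Z)F(Z')\}$ is nondecreasing in the correlation of $Z$ and $Z'$.
\end{enumerate}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:rate}]
{\em Lower bounds.} Let $\Delta=f_1-f_0$ and $f_t=f_0+t\Delta$. Suppose that $cI(f_t)<1-\theta$ for $0\le t\le\delta_0$, where $0<\delta_0\le1$. Fix $x$ as in Lemma \ref{lm:overlap}. Let $Q_t$ be the distribution of the $n$ observations under $f_t$ when $u\sim\Pi$. For $0<t<1$ the score of one observation given $u$ is
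\[
S_i=(2Y_i-1)\Delta(X_i^Tu)/f_t(Y_i|X_i^Tu).
\]
It has conditional mean zero and is bounded by $1/\min(t,1-t)$. The density of $Q_t$ is a polynomial in $t$, and its score is $E(\sum_iS_i|\mbox{data})$. By the Cauchy--Schwarz inequality and Lemma \ref{lm:fisher} with $N=n+\lceil n/\log p\rceil$, for $\delta\le\delta_0$,
\begin{equation}\label{eq:tv}
TV(Q_0,Q_\delta)\le\frac12\int_0^\delta J_n(t)^{1/2}dt\le C\sqrt{n\log p}\int_0^\delta\tilde J_N(t)^{1/2}dt .
\end{equation}

Let $\la\cdot\ra$ denote the average over independent draws $u,u'$ from the posterior based on observations $2,\dots,N$. The pair $(u,u')$ has the distribution in Lemma \ref{lm:overlap} and is independent of $X_1$. By Bayes' formula and summation over $Y_1$,
\[
\tilde J_N(t)=E\,\frac{\la\Delta(X_1^Tu)\ra^2}{\la f_t(X_1^Tu)\ra\,\la1-f_t(X_1^Tu)\ra}.
\]
Consider the event $\la(X_1^Tu)^2\ra\le2$. On it, $|X_1^Tu|\le2$ has posterior probability at least $1/2$, so the denominator is at least $f_t(-2)\{1-f_t(2)\}/4\ge1/C$. Since $a_j(\Delta)=0$ for $j<m$, (\ref{eq:mehler}) gives
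\[
E\la\Delta(X_1^Tu)\ra^2=\sum_{j\ge m}a_j(\Delta)^2ER^j\le E|R|^m .
\]
Off this event the ratio is at most $2/\min(t,1-t)$, because $|\Delta|\min(t,1-t)\le\min(f_t,1-f_t)$. Given the posterior, $\la(X_1^Tu)^2\ra$ is a quadratic form with mean $1$ and variance $2\la R^2\ra$. By (G2) and Jensen's inequality, the event fails with probability at most $C_lER^{2l}$. Taking $l\ge1/x$ and using Lemma \ref{lm:overlap}, we get $\tilde J_N(t)\le Cp^{-mx}+Cp^{-2}/\min(t,1-t)$. Hence (\ref{eq:tv}) yields
\begin{equation}\label{eq:tv2}
TV(Q_0,Q_\delta)\le\delta\,p^{(\theta-mx)/2+o(1)}+o(1).
\end{equation}
The sum of the maximal error probabilities of any test is at least $1-TV(Q_0,Q_\delta)$.

If $c<c^*$, we may take $\delta=\delta_0=1$, because $I(f_t)$ is convex in $t$. Moreover $\psi(c\rho^2)>\theta/m$, so we may take $x>\theta/m$. Then (\ref{eq:tv2}) tends to zero, which proves the lower bound in Theorem \ref{th:main}. For Theorem \ref{th:rate}(b), take $f_0=f$, $f_1=g$, a small fixed $\delta_0$, and $\delta=p^{-\nu-\eta}$. Here $\psi(c\rho^2)>0$ because $I(f)\ge\rho^2/2$, and $\psi(c\rho^2)<\theta$ because $\nu>0$. So (\ref{eq:tv2}) tends to zero when $x$ is close enough to $\psi(c\rho^2)$.

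{\em Upper bounds.} Condition on the candidates. For each of them, $\hat b_1$ and $\hat b_m$ are smooth functions of the held-out means of $\xi^2$ and $Y\xi^i$, $i\le m$. By Chebyshev's inequality, each mean is within $n^{-1/2}\log^{3/2}p$ of its expectation except with probability $O(\log^{-2}p)$. There are $O(\sqrt{\log p})$ candidates. So by (\ref{eq:working}), with probability tending to one, all candidates satisfy
\[
|\hat b_j-a_j\omega(w)^j|\le n^{-1/2}\log^2p,\qquad j=1,m.
\]
Since $a_m\omega^m=\kappa_m(a_1\omega)^m$, on this event
\begin{equation}\label{eq:acc}
|\hat b_1|\ge p^{-x/2}\quad\mbox{implies}\quad|\hat\kappa_m-\kappa_m|\le p^{-(\theta-mx)/2+o(1)} .
\end{equation}
If $\psi_f<x<\theta/m$, Lemma \ref{lm:cand} shows that the retained candidate has $|\hat b_1|\ge p^{-x/2}$ with probability tending to one. Taking $x$ close to $\psi_f$ proves Theorem \ref{th:rate}(a).

Finally, let $c>c^*$ and label the curves so that $I(f_1)\ge I(f_0)$. Then $\psi_{f_1}<\theta/m$; fix $x$ between these numbers. Decide for $f_1$ if $|\hat b_1|\ge p^{-x/2}$ and $\hat\kappa_m$ is closer to $\kappa_m(f_1)$ than to $\kappa_m(f_0)$. Otherwise decide for $f_0$. The error under $f_0$ tends to zero by (\ref{eq:acc}), and the error under $f_1$ by (\ref{eq:acc}) and Lemma \ref{lm:cand}. If $c\rho^2>r_m(\theta)$, we take $x\in(\psi(c\rho^2),\theta/m)$, and only the LeSS candidates are needed.
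\end{proof}

\begin{proof}[Proof of Theorem \ref{th:screen}]
It suffices to bound averages over $u\sim\Pi$. Let $\la\cdot\ra$ now denote the posterior average given all $n$ observations. The posterior mean of $\omega(\hat w)^2$ is at most the Frobenius norm of $\la\Sigma^{1/2}uu^T\Sigma^{1/2}\ra$, which is $\la R^2\ra^{1/2}$. Lemma \ref{lm:overlap} gives the first claim.

For the second claim we use the sign vector $v$ and the number of agreements $\ell$ defined in the proof of that lemma. That proof also shows that $E\ell\le2kp^{-x}$. Now $\la\ell\ra=\sum_j\sum_{\pm}P(v_j=\pm1|\mbox{data})^2$. By the Cauchy--Schwarz inequality, a list of at most $n$ predictors contains on average at most $1+(2nE\ell)^{1/2}=o(k)$ active ones. There are at least $k-1$ active predictors.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:probit}]
Put $r=s/\sqrt{s^2+\sigma^2}$ with $\sigma\sim q$. Then $2f_1(z)-1=E\,\mathrm{sign}(rz+\sqrt{1-r^2}Z')$, where $Z'$ is an independent standard normal. By (\ref{eq:mehler}),
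\[
a_0=\tfrac12,\qquad a_1=\phi(0)Er,\qquad a_2=0,\qquad a_3=-\phi(0)Er^3/\sqrt6 .
\]
The probit curve with the same $\rho$ has $r$ replaced by $Er$. Since $Er^3>(Er)^3$, the curves first differ at order $3$.

For either curve $f$, let $r'$ be an independent copy of its $r$. The arcsine formula for the signs of two normal variables gives
\[
E\{(2f(Z)-1)^2\}=\frac2\pi E\arcsin(rr')\le(Er)^2=\frac\pi2\rho^2 .
\]
The series for the binary entropy then gives
\[
I(f)=\sum_{j\ge1}\frac{E\{(2f(Z)-1)^{2j}\}}{2j(2j-1)}\le\frac{\pi\log2}{2}\rho^2 .
\]
The ratio $r_3(\theta)/(1-\theta)$ decreases in $\theta$. At $\theta=1/3$ it equals $(\sqrt7-1)^2/3<0.91<2/(\pi\log2)$. So for $\theta\ge1/3$ the first term of $c^*$ is the smaller one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const}]
(a) Let $G$ be the distribution of $\varsigma=\sigma/s$ and put $b=\gamma_0/s$. Then
\[
f(z)=\int\Phi\{(z+b)/\varsigma\}\,dG,\qquad s^{-2}=\int\varsigma^2dG,\qquad a_j=\int A_j\,dG,
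\]
where $A_j(\varsigma)=r^j\Phi^{(j)}(br)/\sqrt{j!}$ and $r=(1+\varsigma^2)^{-1/2}$. Choose $m\ge2$ with $m\psi(c\rho^2)>\theta$, and a compact interval $J\subset(0,\infty)$ with $G(J)>0$. The functions $1,A_0,\dots,A_{m-1}$ are bounded and analytic on $(0,\infty)$, whereas $\varsigma^2$ is unbounded and analytic. As $G$ has a density, $\varsigma^2$ is therefore not in their span in $L^2(G|_J)$. Let $\chi\ne0$ be the residual of its projection on that span; it is bounded on $J$.

For small $\epsilon>0$, $dG'=(1+\epsilon\chi1_J)dG$ is a probability measure. It gives a curve $f'$ with the same $a_0,\dots,a_{m-1}$ and with $s'=(\int\varsigma^2dG')^{-1/2}<s$. The triple consisting of the law of $s'\varsigma$, $bs'$ and $s'$ lies in $\mathcal M$, and $cI(f')<1-\theta$, if $\epsilon$ is small. Its constant $a_1/s'$ differs from $c_1$. The curves first differ at an order of at least $m$, so Theorem \ref{th:main} applies.

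(b) The average of $Y_iY_jX_i^T\Sigma^{-1}X_j$ over $i\ne j$ has mean $a_1^2$ and variance $O(1/n+p/n^2)=o(1)$. Together with $\bar Y$ and Theorem \ref{th:rate}(a), this gives a consistent $\hat a_j$ for each $j$. Choose a triple in $\mathcal M$ that minimizes $\sum_j2^{-j}\min(1,|a_j-\hat a_j|)$ to within $1/p$. All Hermite coefficients of the fitted curve are then consistent.

It remains to see that, within $\mathcal M$, convergence of all coefficients implies convergence of $s$. By Helly's theorem and completeness of the Hermite polynomials, it implies pointwise convergence of the curves. Each curve is the distribution function of $(\sigma Z-\gamma_0)/s$, and these variables have bounded fourth moments. Hence their variances $s^{-2}$ converge.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma \ref{lm:fisher}]
The argument is in the spirit of Efron and Stein (1981). Fix $j\ge2$ and put $\zeta_i=E(S_i|W_1,\dots,W_j)$. Define $\zeta_1'$ like $\zeta_1$ but with $W_2$ left out, and $\zeta_2'$ like $\zeta_2$ but with $W_1$ left out. Since $\zeta_2'$ does not involve $W_1$ and $E(S_1|U)=0$, we have $E\zeta_1\zeta_2'=ES_1\zeta_2'=0$. Likewise $E\zeta_1'\zeta_2=0$. Given $U,W_3,\dots,W_j$, the variables $\zeta_1'$ and $\zeta_2'$ are i.i.d., so $E\zeta_1'\zeta_2'\ge0$. Therefore
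\[
E\zeta_1\zeta_2\le E(\zeta_1-\zeta_1')(\zeta_2-\zeta_2')\le E(\zeta_1-\zeta_1')^2=\tilde J_j-\tilde J_{j-1},
\]
where the equality holds because $\zeta_1'$ is a conditional expectation of $\zeta_1$. By symmetry,
\[
J_j\le j\tilde J_j+j(j-1)(\tilde J_j-\tilde J_{j-1}).
\]
The sequence $\tilde J_j$ is nondecreasing, so some $j\in\{n+1,\dots,N\}$ has $\tilde J_j-\tilde J_{j-1}\le\tilde J_N/(N-n)$. Also $J_n\le J_j$ by Jensen's inequality, since $E(S_i|W_1,\dots,W_n)=0$ for $i>n$. Hence $J_n\le N\tilde J_N+N^2\tilde J_N/(N-n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:overlap}]
We use a prior with one active predictor in each group, as in the codes of Joseph and Barron (2012), and the fractional moment method of Gallager (1965).

{\em Step 1: the prior.} Put $\epsilon=\log^{-3}p$, $\beta=\log^{-2}p$ and $K=k-1$. The paving theorem of Marcus, Spielman and Srivastava (2015) states that, for a symmetric matrix $M$ with zero diagonal and $0<\delta<1$, the indices can be partitioned into at most $C\delta^{-4}$ sets whose principal submatrices have operator norm at most $\delta\|M\|$. Apply it to the off-diagonal part of $\Sigma$ with $\delta=\epsilon/\lambda_p$. We obtain a set of $p^{1-o(1)}$ predictors on which the off-diagonal part, denoted by $\Gamma$, has norm at most $\epsilon$. All coefficient vectors below are supported on this set.

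Reserve one index $j_0$, and form $K$ disjoint groups of a common size $B=p^{1-\theta+o(1)}$ from the others. Let $v$ have a single entry $\pm1$ in each group and zeros elsewhere, with independent uniform positions and signs. The rows of $\Gamma$ have norm at most $\epsilon$, so Hoeffding's inequality gives
\[
P(\|\Gamma v\|_\infty>\beta)\le2p\exp\{-\beta^2/(2\epsilon^2)\}\to0 .
\]
Also $v^T\Sigma v/K\in[1-\epsilon,1+\epsilon]$. By the pigeonhole principle, there is a number $\sigma_*^2$ in this interval such that the event
\[
\|\Gamma v\|_\infty\le\beta,\qquad \sigma_*^2-p^{-4}\le v^T\Sigma v/K\le \sigma_*^2
\]
has probability at least $p^{-4}$. Condition $v$ on this event. Obtain $u$ from $v/(\sigma_*\sqrt K)$ by giving coordinate $j_0$ a value of least modulus that makes $u^T\Sigma u=1$. The two roots of this quadratic equation have product in $[-2p^{-4},0]$, so that modulus is at most $2p^{-2}$. Thus $u$ satisfies (\ref{eq:Theta}) for large $p$. Let $\Pi$ be its distribution.

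{\em Step 2: classes of competitors.} Fix the true $v$. For another $v'$, let $A$ be the set of groups in which $v'$ and $v$ agree in position and sign. Put $\ell=|A|$ and $q=\lceil(v'^T\Gamma v)_+\rceil$. Then $q\le\beta K+1$, and since $v^Tv'\le\ell$,
\begin{equation}\label{eq:R}
R\le(\ell+q+1)/(\sigma_*^2K).
\end{equation}
We bound the prior mass of the class $(A,q)$ by applying Markov's inequality to $\exp(v'^T\Gamma v/\beta)$ under the unconditioned distribution of $v'$. A group in $A$ contributes a factor of at most $e/(2B)$. Any other group contributes at most the average of $\cosh\{(\Gamma v)_j/\beta\}\le1+(\Gamma v)_j^2/\beta^2$ over its indices. As $\|\Gamma v\|^2\le\beta^2K$, we get
\begin{equation}\label{eq:mass}
\Pi(A,q)\le p^4(2/B)^\ell\exp\{K/B-(q-1)\log^2p\}.
\end{equation}
For $q=0$ this bound follows directly from the probability $(2B)^{-\ell}$ of agreement on $A$.

{\em Step 3: a bound for each class.} Let $n'=(c+o(1))K\log p$ be the number of observations. Put
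\[
\Lambda(y,z)=f(y|z)/\bar f(y)\le C,\qquad L(u')=\prod_{i=1}^{n'}\Lambda(Y_i,X_i^Tu').
\]
Write $E_0$ for expectation when $Y\sim\bar f$ is independent of all normal variables. The density of the data relative to this null distribution is $\bar L=\int L\,d\Pi$. Hence
\begin{equation}\label{eq:denom}
P\{\bar L<\exp(-\log^2p)\}\le\exp(-\log^2p).
\end{equation}
Let $P_{A,q}$ be the probability, given $v$, that the event in (\ref{eq:denom}) does not occur and the posterior draw falls in the class $(A,q)$. A posterior mass is at most one. So for any $\tau\in(0,1]$,
\begin{equation}\label{eq:frac}
P_{A,q}\le\exp(\log^2p)\,E\Big\{\Big(\int_{(A,q)}L\,d\Pi\Big)^\tau\Big\}.
\end{equation}

On an enlarged probability space, write the selected predictors as $\sqrt{1-\epsilon}\,W+W'$, where $W$ is a standard normal vector and $W'$ is an independent normal vector. Let $v_A$ be the restriction of $v$ to the groups in $A$, and put $\xi=v_A^TW/\sqrt\ell$. If $\ell=0$, let $\xi$ be an independent standard normal. For every $u'$ in the class, both $Z=X^Tu$ and $Z'=X^Tu'$ have correlation exactly $\sqrt\alpha$ with $\xi$, where
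\[
\alpha=(1-\epsilon)\ell/(\sigma_*^2K)\le\ell/K .
\]
By (\ref{eq:R}), their conditional correlation given $\xi$, namely $(R-\alpha)/(1-\alpha)$, is at most
\[
\vartheta=\min\left\{1,\frac{2(\epsilon\ell+q+1)}{K(1-\alpha)}\right\}.
\]
If $\alpha=1$, the conditional variances vanish and we set $\vartheta=1$.

For fixed $y$, let $\Lambda_\alpha(y,\xi)$ and $V_\alpha(y,\xi)$ be the conditional mean and variance of $\Lambda(y,Z)$ given $\xi$. The conditional covariance of $\Lambda(y,Z)$ and $\Lambda(y,Z')$ is at most $\vartheta V_\alpha$. This follows from (\ref{eq:mehler}) when the conditional correlation is nonnegative, and from (G4) when it is negative. Under the true model, Bayes' formula now gives
\[
E\{\Lambda(Y,Z')|Y,\xi\}\le\Lambda_\alpha+\vartheta V_\alpha/\Lambda_\alpha .
\]
The right side is the same for all $u'$ in the class. By concavity and $V_\alpha\le C\Lambda_\alpha$, its $\tau$th moment under the true model is
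\[
E_0\{\Lambda_\alpha(\Lambda_\alpha+\vartheta V_\alpha/\Lambda_\alpha)^\tau\}\le E_0\Lambda_\alpha^{1+\tau}+C\vartheta E_0V_\alpha^\tau .
\]
Apply Jensen's inequality in (\ref{eq:frac}) conditionally on all $(Y_i,\xi_i)$, and use (\ref{eq:mass}). This gives
\begin{equation}\label{eq:class}
P_{A,q}\le e^{3\log^2p+K/B}\left\{(2/B)^\ell e^{-q\log^2p}\right\}^\tau\left(E_0\Lambda_\alpha^{1+\tau}+C\vartheta E_0V_\alpha^\tau\right)^{n'} .
\end{equation}
By (\ref{eq:R}), $R>p^{-x}$ implies $\ell+q\ge Kp^{-x}/2$ for large $p$. In the next two steps we sum (\ref{eq:class}) over all such classes.

{\em Step 4: few agreements.} Let $\tau$ attain the maximum in (\ref{eq:psi}) at $r=c\rho^2$. It is positive because $\psi(c\rho^2)>0$. As $\alpha\to0$, the Hermite expansion shows that $(\Lambda_\alpha-1)/\sqrt\alpha$ converges in $L^2$ under $E_0$, uniformly in $f$, to $a_1(Y-a_0)\xi/\{a_0(1-a_0)\}$. This limit has variance $\rho^2$. The function $\{(1+z)^{1+\tau}-1-(1+\tau)z\}/z^2$ is bounded on $[-1,\infty)$ and tends to $\tau(1+\tau)/2$ at zero. Since $E_0\Lambda_\alpha=1$,
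\[
E_0\Lambda_\alpha^{1+\tau}=1+\tau(1+\tau)\rho^2\alpha/2+o(\alpha).
\]
Fix $x'\in(x,\psi(c\rho^2))$ and consider $\ell\le\alpha_0K$, where $\alpha_0\le1/2$. Then $n'\vartheta\le C(\epsilon\ell+q+1)\log p$. If the constant $\alpha_0$ is small enough, (\ref{eq:class}) and (\ref{eq:psi}) give, for large $p$,
\[
P_{A,q}\le e^{4\log^2p+K/B}\,p^{-x'\ell}e^{-\ell-q}.
\]
Now $\sum_Ap^{-x'|A|}\le\exp(Kp^{-x'})$. Hence the classes with $\ell\le\alpha_0K$ and $\ell+q\ge Kp^{-x}/2$ contribute at most
\[
(K+1)\exp\{4\log^2p+K/B+Kp^{-x'}-Kp^{-x}/2\}\le\exp(-Kp^{-x}/4).
\]
Here we used $x<\theta$ and $x<x'<1-\theta$.

{\em Step 5: many agreements.} Let $\ell>\alpha_0K$. We use (\ref{eq:class}) with a new, small, fixed $\tau$. Since $\Lambda_\alpha$ is bounded, Taylor's formula in $\tau$ and (G3) give
\[
E_0\Lambda_\alpha^{1+\tau}\le1+\tau\alpha I(f)+C\tau^2 .
\]
Next, $E_0V_\alpha=\sum_j(1-\alpha^j)a_j^2/\{a_0(1-a_0)\}$ tends to zero as $\alpha\to1$, uniformly on the segment. When $\alpha$ is bounded away from $1$, $\vartheta\to0$ because $\epsilon\ell+q+1=o(K)$. Thus $\vartheta E_0V_\alpha^\tau=o(1)$ uniformly, and
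\[
P_{A,q}\le\exp\big[K\log p\,\{-\tau\alpha_0(1-\theta-cI(f))+C\tau^2+o(1)\}\big].
\]
For small $\tau$ this is at most $\exp(-K\log p/C)$. There are at most $2^K(K+1)$ classes, so their total contribution is at most $e^{-K}$ for large $p$.

{\em Step 6: negative overlaps.} If $R<-p^{-x}$, then (G4) and (\ref{eq:mehler}) give
\[
E\Lambda(Y,Z')=1+\frac{Cov\{f(Z),f(Z')\}}{a_0(1-a_0)}\le1-\rho^2p^{-x}/2
\]
for large $p$. Outside the event in (\ref{eq:denom}), such $u'$ therefore have expected posterior mass at most $\exp(\log^2p-n'\rho^2p^{-x}/2)$.

Since $Kp^{-x}$ grows as a power of $p$, the contributions of Steps 4--6 are $o\{\exp(-\log^2p)\}$. Adding (\ref{eq:denom}) proves the lemma. Steps 4 and 5 also cover every class with $\ell>Kp^{-x}$, so $E\ell\le2kp^{-x}$ for large $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cand}]
(a) Choose $0<r<\min\{c\rho^2,2(1-\theta)\}$ with $\psi(r)<\min\{\theta/2,\psi(c\rho^2)+\eta\}$. Let $\tau$ attain the maximum in (\ref{eq:psi}). Either $\tau=1$ and $r\le2(1-\theta)/3$, or $1-\theta=(1+2\tau)r/2$. In both cases
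\begin{equation}\label{eq:tau}
\frac{\tau^2r}2\le\psi(r)=1-\theta+\tau^2r-\frac{(1+\tau)^2r}2,\qquad(1+\tau)^2r<4 .
\end{equation}
Put $\mu=\sqrt{r\log p}$ and $t=\lceil(1+\tau)\mu\rceil$. This $t$ is one of the thresholds used.

Let $b=\Sigma u$ and $M=\rho\sqrt{n_1}$, so that $\|b\|^2\le\lambda_p$. The vectors $X_i-Z_ib$ are $MVN(0,\Sigma-bb^T)$ and independent of the pairs $(Y_i,Z_i)$. By the central limit theorem for these pairs, $T=\{M+O_P(1)\}b+G$, where $G\sim MVN(0,\Sigma-bb^T)$. Adding and subtracting an independent standard normal multiple of $b$, we can write
\[
T=T^\circ+O_P(1)b,\qquad T^\circ\sim MVN(Mb,\Sigma).
\]

Put $d(z)=E\mathcal S_t(z+Z)$. This function is odd, and $d'(z)=P(|z+Z|>t)$ increases on $[0,\infty)$. Hence $d(z)/z$ increases there, and
\[
d(\mu)\ge P(Z>t-\mu+1)=p^{-\tau^2r/2+o(1)}.
\]
The function $E\{\mathcal S_t(z+Z)^2\}$ has derivative $2d(z)$ and is at most $e^{-t^2/2}$ at zero. It is therefore at most $e^{-t^2/2}+2zd(z)$. With $D=E\{b^T\mathcal S_t(T^\circ)\}=\sum_j|b_j|d(M|b_j|)$, it follows that
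\[
E\|\mathcal S_t(T^\circ)\|^2\le pe^{-t^2/2}+2MD .
\]

Since $b^Tu=1$, the sum of $b_j^2$ over the active predictors is at least $\|u\|^{-2}\ge1-o(1)$. Those with $M|b_j|<\mu$ contribute at most $k\mu^2/M^2\to r/(c\rho^2)<1$. The others thus contribute at least $1/C$, and
\[
D\ge Md(\mu)/(C\mu)=Mp^{-\tau^2r/2+o(1)}.
\]
This grows as a power of $p$, because $\tau^2r/2<\theta/2$.

The map $\mathcal S_t$ is 1-Lipschitz. So $w=\mathcal S_t(T)$ satisfies $b^Tw=D+O_P(\lambda_p)$ by (G1), and $\|w\|^2=O_P(pe^{-t^2/2}+MD)$. With probability tending to one,
\[
\omega(w)^2\ge\frac{(b^Tw)^2}{\lambda_p\|w\|^2}\ge p^{-o(1)}\min\left\{\frac{D^2e^{t^2/2}}p,\frac DM\right\}\ge p^{-\psi(r)-o(1)},
\]
where the last step is (\ref{eq:tau}). All bounds are uniform over $\Theta$.

(b) The fitted pair maximizes $l(w,g)=n_1^{-1}\sum_i\log\{g(Y_i|X_i^Tw)/\bar f(Y_i)\}$. Choose $I'$ with $(1-\theta)/c<I'<I(f)$. By approximating $\delta+(1-2\delta)f$ uniformly, for a small $\delta$, we find a fixed $g_j$ with $El(u,g_j)>I'$. The functions $\log g_j(y|\cdot)$ are bounded and Lipschitz. The point $w_0\in\mathcal N$ nearest to $u$ has $E|X^T(w_0-u)|\le1/\log p$. Hence $l(w_0,g_j)>I'$ with probability tending to one.

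On the other hand, for any pair $(w,g)$, (\ref{eq:mehler}) gives
\[
E\frac{g(Y|X^Tw)}{\bar f(Y)}=1+\frac{Cov\{f(Z),g(X^Tw)\}}{a_0(1-a_0)}\le1+C|\omega(w)| .
\]
If $|\omega(w)|<\omega_0$, Markov's inequality yields $P\{l(w,g)>I'\}\le\exp\{-n_1(I'-C\omega_0)\}$. Choose $\omega_0$ so that $c(I'-C\omega_0)>1-\theta$. By (\ref{eq:net}) and the union bound, with probability tending to one no such pair is the maximizer.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakry, D., Gentil, I. and Ledoux, M. (2014). {\em Analysis and Geometry of Markov Diffusion Operators}. Springer.

Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\em A Festschrift for Erich L. Lehmann}. Wadsworth.

Chambers, E. A. and Cox, D. R. (1967). Discrimination between alternative binary response models. {\em Biometrika} 54.

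Chang, S.-M. (2014). Variable screenings in binary response regressions with multivariate normal predictors. arXiv preprint.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\em Ann. Statist.} 32.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. {\em Phil. Trans. R. Soc. A} 367.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\em Ann. Statist.} 9.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. {\em J. Mach. Learn. Res.} 22.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em J. R. Statist. Soc. B} 70.

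Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\em Ann. Statist.} 38.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. {\em IEEE Trans. Inform. Theory} 11.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\em Electron. J. Statist.} 4.

Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. {\em IEEE Trans. Inform. Theory} 58.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Ann. Statist.} 17.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. {\em NeurIPS}.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. {\em Ann. of Math.} 182.

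Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. {\em COLT}.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. {\em IEEE Trans. Inform. Theory} 63.

Takeuchi, K. (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

\endgroup
\end{document}
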